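# On the limits of static sample-and-hold stabilization under round-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether round-off of a fixed size can be tolerated in practical stabilization as the sampling time tends to zero. The setting is static feedback from finitely many linear measurements, for a system on $\mathbb R^n$, $n\ge2$, with a locally Lipschitz control Lyapunov function (CLF). The worst-case answer depends on two numbers: the margin $\sigma$ of the CLF, which is its normalized decay rate, and a geometric width $\gamma$ of the measured directions. If $\sigma>\gamma$, a modified inf-convolution controller tolerates round-off, disturbances and optimization errors of sizes independent of the sampling time. For every $\sigma<\gamma$, we construct a system of margin at least $\sigma$ on which every static feedback fails once the sampling time is below a constant multiple of the rounding step. Consequently, $\Theta(n/\sigma)$ directions are sufficient and, in the worst case, necessary. The constructed systems also admit no piecewise smooth CLF whose kinks are normal to the measured directions. In a case study, a planar cubic system shows that the robustness theorem of Schmidt, Osinenko and Streif needs an additional coupling between measurement error and sampling time, even when the only error is rounding.

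## I. Introduction

Many asymptotically controllable systems admit neither a continuous stabilizing feedback nor a smooth CLF [2], [3]. They can still be practically stabilized by a discontinuous feedback in the sample-and-hold (SH) mode, computed from the inf-convolution (InfC) of a nonsmooth CLF [4]. Inexact solution of the underlying optimization problems was analyzed in [5]. Schmidt, Osinenko and Streif [1] added measurement errors and disturbances. Their Theorem 1 asserts that practical stability holds whenever each uncertainty and the sampling time $\delta$ lies below its own bound.

Measurement errors are the delicate part. An adversarial error can cause chattering at a discontinuity [6], and robustness to such errors under arbitrarily fast sampling is equivalent to the existence of a smooth CLF [7]. Without a smooth CLF, the known guarantees require errors proportional to $\delta$ [8], errors of small total variation [10], or a controller with memory [11]. Quantized nonlinear control commonly assumes robustness to measurement errors from the outset [12].

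Round-off is covered by neither side. It is a fixed, known function of the state, so the adversarial argument does not apply. Yet it does not shrink with $\delta$, and its total variation along a trajectory is not small. One may therefore hope that the uniform bounds of [1] hold for round-off, at least with a better static controller.

*This work determines the CLF margin above which that hope is justified for all systems.* The threshold depends on the directions along which the state is measured, and below it no fixed resolution suffices in the worst case. The borderline case is left open. For ordinary coordinatewise rounding, counterexamples exist with margin arbitrarily close to its largest possible value.

The same examples limit the triangulation-based CLF constructions [13], [14], which motivate the regularity assumption in [1]. Piecewise affine practical CLFs are known to exist under suitable conditions [15]. We show that they need not exist when the facet directions are prescribed, however fine the mesh.

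Section III states the results with proof sketches, and Section IV gives an explicit example. Complete proofs are in the appendix.

*Notation*: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $\mathcal B_R(x)$ is the closed ball of radius $R$ at $x$, and $\mathcal B_R=\mathcal B_R(0)$. The closed convex hull is denoted by $\overline{\mathrm{co}}$, and $\mathrm e$ is Euler's number.

## II. Preliminaries

### A. System description and assumptions

Consider the SH system
$$\dot x=f(x,u_k)+q(t),\qquad t\in[k\delta,(k+1)\delta],\tag{1}$$
with $x\in\mathbb R^n$, $n\ge2$, inputs $u_k$ in a compact set $\mathbb U$, and a measurable disturbance with $\|q(t)\|\le\bar q$. Write $x_k=x(k\delta)$.

**Assumption 1.** The map $f$ is continuous, and locally Lipschitz in $x$ uniformly in $u$. There are a proper, positive-definite, locally Lipschitz $V$ and a continuous $w$, positive off the origin, such that for all $x\neq0$
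$$\inf_{\theta\in\overline{\mathrm{co}}f(x,\mathbb U)}\mathcal D_\theta V(x)\le-w(x),\qquad \mathcal D_\theta V(x):=\liminf_{t\downarrow0}\frac{V(x+t\theta)-V(x)}t.\tag{2}$$

Fix target and starting radii $0<r<R$ and set $\Omega=\{r<\|x\|<R\}$. Choose $0<r_*<r$ and $R_*>R$ with
$$\max_{\mathcal B_{r_*}}V<\min_{\|x\|\ge r}V,\qquad \max_{\mathcal B_R}V<\min_{\|x\|\ge R_*}V.\tag{3}$$
On $\mathcal B_{R_*}$, let $L_V,L_f$ be Lipschitz constants of $V,f$, and let $\bar f$ bound $\|f\|$. Let $\bar w$ be the minimum of $w$ on $\{r_*\le\|x\|\le R_*\}$. The bounds in [1] are computed from constants of the same kind. The *margin* is
$$\sigma:=\frac{\bar w}{L_V\bar f}\in(0,1].$$

The state is measured along a tuple $A=(a_1,\dots,a_m)$ of unit vectors, and the controller reads
$$b_j=Q_j(\langle a_j,x_k\rangle),\qquad j=1,\dots,m.$$
The sensor is *monotone with error $\bar e$* if each $Q_j$ is non-decreasing and $|Q_j(t)-t|\le\bar e$ for all $t$. Rounding to the nearest multiple of $h$ is an example, with $\bar e=h/2$.

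Call $v,d\in\mathbb R^n$ *compatible* if $\langle a_j,v\rangle\langle a_j,d\rangle\ge0$ for all $j$, and *strictly compatible* if all these products are positive. The *width* of $A$ is
$$\gamma(A):=\max\{\sin\angle(v,d):\ v,d\text{ compatible unit vectors}\}.$$
If $A$ does not span $\mathbb R^n$, then $\gamma(A)=1$, because a vector orthogonal to all $a_j$ is compatible with every vector.

### B. Controller description

The lower bound applies to the following class of controllers.

**Definition 1.** A feedback $\kappa:\mathbb R^n\to\mathbb U$ is *$(A,h)$-quantized* if there is a family of hyperplanes such that:

- each hyperplane is normal to some $a_j$;
- distinct parallel hyperplanes are at least $h$ apart;
- $\kappa$ is constant on each component of the complement of their union.

If the directions are pairwise non-parallel, every function of the readings rounded to step $h$ is $(A,h)$-quantized. Finite decision trees with splits normal to the $a_j$ are also included, for some $h>0$.

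The positive result uses the InfC
$$V_\alpha(z):=\min_y\Big\{V(y)+\frac{\|y-z\|^2}{2\alpha^2}\Big\},\qquad \alpha\in(0,1).$$
It is locally Lipschitz, since $V_\alpha-\|\cdot\|^2/(2\alpha^2)$ is finite and concave. As in [1], both optimization problems at a point $z$ are solved inexactly. They return $y$ and $u$ such that
$$\Phi:=V(y)+\frac{\|y-z\|^2}{2\alpha^2}\le V_\alpha(z)+\varepsilon,\tag{4}$$
$$\langle\zeta,f(y,u)\rangle\le\min_{u'\in\mathbb U}\langle\zeta,f(y,u')\rangle+\eta,\qquad \zeta:=\frac{z-y}{\alpha^2}.\tag{5}$$
Using $y$ as a competitor at another point $x$ gives
$$V_\alpha(x)\le\Phi+\langle\zeta,x-z\rangle+\frac{\|x-z\|^2}{2\alpha^2}.\tag{6}$$

The first lemma rests on the perturbation idea of Borwein and Preiss [16].

**Lemma 1.** *Let Assumption 1 hold, let $\mathbb K\subset\{r_*<\|x\|<R_*\}$ be compact, and let $\lambda>0$. For all sufficiently small $\alpha$, all $z\in\mathbb K$, $\varepsilon\le\alpha^4$ and $\eta\le\alpha$, conditions (4) and (5) imply*
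$$\|\zeta\|\le L_V+\lambda,\qquad\langle\zeta,f(z,u)\rangle\le-\bar w+\lambda,\qquad\Phi\ge V(z)-\lambda.$$

The second lemma says that, above the threshold, descent can be recognized from the signs seen by the sensor.

**Lemma 2.** *Let $A$ span $\mathbb R^n$, and let $L,F,\omega>0$ satisfy $\omega>\gamma(A)LF$. There is $\mu>0$ with the following property. If $\|\zeta\|\le L$, $\|v\|\le F$, $\langle\zeta,v\rangle\le-\omega$, and*
$$\operatorname{sgn}\langle a_j,v\rangle\,\langle a_j,d\rangle\ge-\mu\|d\|\quad\text{whenever }|\langle a_j,v\rangle|\ge\mu,$$
*then $\langle\zeta,d\rangle\le-\mu\|d\|$. Moreover, every such $v$ satisfies $|\langle a_j,v\rangle|\ge\mu$ for some $j$.*

## III. The threshold for practical stabilization under round-off

**Definition 2.** A system is *$A$-obstructed* if both of the following hold.

- (a) There is $c>0$ such that, for every $h\in(0,1]$, every $\delta\le ch$ and every $(A,h)$-quantized $\kappa$, some trajectory of (1) with $u_k=\kappa(x_k)$ and $q\equiv0$ stays in $\Omega$ for all $t\ge0$.
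- (b) No $A$-piecewise smooth function $W$ satisfies $\inf_{\theta\in\overline{\mathrm{co}}f(x,\mathbb U)}\mathcal D_\theta W(x)<0$ at all $x\in\Omega$.

Here, $W:\Omega\to\mathbb R$ is *$A$-piecewise smooth* if it is continuous and finitely many hyperplanes, each normal to some $a_j$, cut $\Omega$ into components on each of which $W$ agrees with a $C^1$ function on $\mathbb R^n$.

In (a), the feedback may be designed with full knowledge of the system, the quantizer and $\delta$. The following local configuration causes both properties.

**Definition 3.** An *$A$-bottleneck* consists of an open convex set $G\subset\Omega$, points $p,p'\in G$, a two-dimensional subspace $E\ni p'-p$, and Lipschitz maps $g:G\to E$ and $s:G\times\mathbb U\to\mathbb R$ such that:

1. $f(x,u)=s(x,u)g(x)$ on $G\times\mathbb U$;
2. $s(p,u)>0>s(p',u)$ for all $u\in\mathbb U$;
3. $g(x)$ and $p'-p$ are strictly compatible for all $x\in G$;
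4. non-parallel $a_i,a_j$ have non-parallel orthogonal projections onto $E$.

**Lemma 3.** *A system with an $A$-bottleneck is $A$-obstructed.*

The main lower bound shows that bottlenecks can coexist with any margin below the width.

**Theorem 1.** *Let $n\ge2$, $0<r<R$ and $\sigma_0\in(0,1)$. Let $\mathcal A$ be a nonempty compact set of $m$-tuples of unit vectors, for instance a single tuple, with $\gamma(A)>\sigma_0$ for all $A\in\mathcal A$. Then there is a system with $\mathbb U=[-1,1]$ that satisfies Assumption 1, has margin at least $\sigma_0$, and is $A$-obstructed for every $A\in\mathcal A$. Off the origin, its CLF is the minimum of two smooth functions.*

*Proof (Sketch).* Start from $V(x)=\|x\|$. Inside a small ball, turn its gradient slowly in two different ways until a ridge forms. On the ridge, motion is possible only along a line $\mathbb Rg$. The ridge is tilted so that a vector $d$, strictly compatible with $g$, crosses it in the opposite sense to $g$. A quantized feedback must then switch from $+g$ to $-g$ along $d$. Since $g$ and $d$ cross every cell wall in the same sense, this switch traps a trajectory. ∎

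The threshold is attained by Algorithm 1.

**Theorem 2.** *Let Assumption 1 hold with margin $\sigma>\gamma(A)$. There are parameters of Algorithm 1 and positive numbers $\tilde e,\tilde q,\tilde\varepsilon,\tilde\eta,\tilde\delta,T$ with the following property. For every monotone sensor with error $\bar e\le\tilde e$, and all*
$$\bar q\le\tilde q,\qquad\varepsilon\le\tilde\varepsilon,\qquad\eta\le\tilde\eta,\qquad 0<\delta\le\tilde\delta,$$
*every closed-loop trajectory starting in $\mathcal B_R$ stays in $\mathcal B_{R_*}$ and lies in $\mathcal B_r$ for all $t\ge T$. The controller depends neither on $\delta$ nor on the functions $Q_j$.*

*Proof (Sketch).* InfC inputs are computed once on a finite net and ranked by their values $\Phi$. Each input is assigned a cone whose walls are normal to measured directions. The input moves the state away from these walls, and a monotone sensor cannot report the opposite. Hence the selected rank never increases. Lemma 2 ensures that a better-ranked input takes over after a short distance. ∎

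The use of ranked, inward-pointing regions comes from the patchy feedbacks of Ancona and Bressan [9]. Here, their walls are aligned with the sensor.

> **Algorithm 1** (Ranked InfC)
>
> **Set:** a compact set $\mathbb K$ and numbers $\alpha,\mu,\rho,\chi>0$, as in Appendix E.
>
> *Offline:*
> 1. Choose nodes $z_1,\dots,z_N\in\mathbb K$ such that every point of $\mathbb K$ is within $\chi$ of a node.
> 2. At each $z_i$, obtain $\Phi_i,\zeta_i,u_i$ from (4), (5). Renumber so that $\Phi_1\le\dots\le\Phi_N$.
> 3. Put $v_i=f(z_i,u_i)$, $J_i=\{j:|\langle a_j,v_i\rangle|\ge\mu\}$ and $\tau_{ij}=\operatorname{sgn}\langle a_j,v_i\rangle$.
>
> *At $t=k\delta$:*
>
> 4. Read $b_1,\dots,b_m$. Call $i$ *eligible* if
> $$|b_j-\langle a_j,z_i\rangle|\le\rho\ \ \text{for all }j,\qquad \tau_{ij}(b_j-\langle a_j,z_i\rangle)\ge-2\chi\ \ \text{for all }j\in J_i.\tag{7}$$
> 5. Hold $u_i$ for the smallest eligible $i$. If there is none, hold $u_1$.

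Theorems 1 and 2 determine how many directions must be measured.

**Theorem 3.** *Let $n\ge2$, $0<r<R$ and $\sigma_0\in(0,1)$.*

1. *There is a single system of margin at least $\sigma_0$ that is $A$-obstructed for every $A$ with $m\le n$ or $m<(n-1)/(\mathrm e\sigma_0)$.*
2. *There is a single $A$ with $m\le Cn/\sigma_0$, where $C$ is an absolute constant, to which Theorem 2 applies for every system of margin at least $\sigma_0$.*
3. *For $n=2$ and $m\ge2$, the smallest width of $m$ directions is $\sin(\pi/m)$.*

**Remark 1.** In item 1, the directions may be chosen after the system is known. In particular, no linear change of coordinates makes rounding harmless for that system. The order $\delta\le ch$ in Definition 2 cannot be improved, because static SH feedback tolerates errors up to a constant multiple of $\delta$ when $\delta$ is small [8].

**Remark 2.** The width also appears in one-bit sensing. Item 1 uses the cell-counting argument familiar there [17]. For item 2, the bound for independent random directions in [18] has an extra factor $\log(1/\sigma_0)$. We avoid it by quantizing the phases of random planar projections, an idea related to phase-only sensing [19].

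## IV. Case study: Artstein's circles with drift

Adding a drift to Artstein's example [3] gives the cubic system
$$\dot x=(u+3x_2-x_1)\,g(x),\qquad g(x)=\begin{pmatrix}x_1^2-x_2^2\\2x_1x_2\end{pmatrix},\qquad|u|\le1.\tag{8}$$
In this section, $x_1,x_2$ denote coordinates. Consider
$$V(x)=\frac{\|x\|^2}{|x_2|+|x_1-3x_2|},\qquad V(0)=0.$$
This function is positive definite, Lipschitz and homogeneous of degree one.

The denominator is the maximum of four linear forms $l(x)=l_1x_1+l_2x_2$, each with $l_1=\pm1$. Since $g(x)=2x_1x-\|x\|^2(1,0)^\top$,
$$\Big\langle\nabla\frac{\|x\|^2}{l(x)},g(x)\Big\rangle=l_1\frac{\|x\|^4}{l(x)^2}.$$
If $l$ attains the maximum at $x\ne0$, then $\|\cdot\|^2/l$ bounds $V$ from above near $x$, with equality at $x$. If $3x_2\ge x_1$, take such an $l$ with $l_1=-1$ and use $u=1$. Otherwise, take $l_1=1$ and $u=-1$. In both cases $\mathcal D_{f(x,u)}V(x)\le-V(x)^2$, so Assumption 1 holds.

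Let $A$ consist of the two coordinate directions and the two diagonals. Set
$$r=10,\quad R=18,\quad p=(10,4),\quad p'=(17,5).$$
The drift factor $3x_2-x_1$ equals $2$ at $p$ and $-2$ at $p'$. On the segment between them, $0<x_2/x_1\le0.4<\sqrt2-1$, so $g_1>g_2>0$. Thus $g(x)$ is strictly compatible with $p'-p=(7,1)$. A thin convex neighborhood of the segment is therefore an $A$-bottleneck, with $E=\mathbb R^2$. Lemma 3 has two consequences.

First, no function of the state rounded to $h\mathbb Z^2$, $h\le1$, steers all of $\mathcal B_{18}$ into $\mathcal B_{10}$ when $\delta\le ch$.

Second, (8) has no continuous piecewise polynomial CLF on any finite mesh covering $\mathcal B_{18}$ whose edges are horizontal, vertical or diagonal. This includes the standard triangulations of square grids, at every mesh size and polynomial degree.

**Remark 3.** The function $V$ also satisfies Assumption 2 of [1], which asks for uniform convergence of difference quotients on a net of each compact set. Indeed, $V$ is Lipschitz and directionally differentiable everywhere, so any finite net will do. Now run the controller of [1] on the rounded state, with exact optimization and fixed tie-breaking. The measurement error is at most $h/\sqrt2$, and stabilization fails for $\delta\le ch$. Hence Theorem 1 of [1], with the independent bounds of its Definition 2, does not hold as stated.

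Part 4 of its proof estimates $V_\alpha(\hat x_k)-V_\alpha(x_k)$ by $L_V\delta\bar e$, where $\hat x_k$ is the measured state. That estimate presumes an error proportional to $\delta$. The example shows that such a coupling is necessary.

## V. Conclusion

For static feedback from rounded linear measurements, tolerances independent of the sampling time are guaranteed when the CLF margin exceeds the width of the sensor. They can be impossible when the margin is smaller. In the worst case, the number of directions must be of order $nL_V\bar f/\bar w$.

The lower bound is a worst-case statement. Its examples have collinear velocities on an open set, and it produces a failing trajectory without claiming that such trajectories have positive measure. The behavior of generic systems and the case $\sigma=\gamma(A)$ are not settled here.

## VI. Appendix

### A. Proof of Lemma 1

Since $V\ge0$ and $V_\alpha\le V$, condition (4) gives $\|y-z\|^2\le2\alpha^2(\max_{\mathbb K}V+1)$. Let $y^*$ minimize
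$$y'\mapsto V(y')+\frac{\|y'-z\|^2+\|y'-y\|^2}{2\alpha^2}.$$
Comparison with $y'=y$ yields
$$V_\alpha(z)+\frac{\|y^*-y\|^2}{2\alpha^2}\le V_\alpha(z)+\varepsilon,$$
so $\|y^*-y\|\le\sqrt2\,\alpha^3$. For small $\alpha$, both $y$ and $y^*$ lie in $\{r_*<\|x\|<R_*\}$.

Put $\zeta^*=(z+y-2y^*)/\alpha^2$. Minimality of $y^*$ gives $\langle\zeta^*,\theta\rangle\le\mathcal D_\theta V(y^*)$ for all $\theta$. Hence $\|\zeta^*\|\le L_V$ and, by (2), $\min_{u'}\langle\zeta^*,f(y^*,u')\rangle\le-\bar w$.

Moreover, $\|\zeta-\zeta^*\|\le3\alpha$. It follows that $\|\zeta\|\le L_V+3\alpha$ and $\|z-y\|\le(L_V+3)\alpha^2$. By (5),
$$\langle\zeta,f(z,u)\rangle\le-\bar w+\alpha+3\alpha\bar f+L_VL_f\|y-y^*\|+\|\zeta\|L_f\|z-y\|.$$
Finally, $\Phi\ge V(y)\ge V(z)-L_V\|z-y\|$. All error terms tend to zero with $\alpha$, uniformly in $z\in\mathbb K$. ∎

### B. Proof of Lemma 2

Suppose the implication fails along a sequence $\mu\to0$. Normalize $d$ and pass to a convergent subsequence. In the limit, $v$ and the unit vector $d$ are compatible, and
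$$\|\zeta\|\le L,\qquad\|v\|\le F,\qquad\langle\zeta,v\rangle\le-\omega,\qquad\langle\zeta,d\rangle\ge0.$$
Choose $t\in(0,1]$ such that $d'=(1-t)v+td$ is orthogonal to $\zeta$. Then
$$\langle a_j,v\rangle\langle a_j,d'\rangle\ge(1-t)\langle a_j,v\rangle^2\quad\text{for all }j,$$
so $v$ and $d'$ are compatible. If $d'=0$, then $t<1$ and all $\langle a_j,v\rangle$ vanish. This is impossible, since $A$ spans $\mathbb R^n$ and $v\neq0$. Therefore
$$\omega\le|\langle\zeta,v\rangle|\le L\operatorname{dist}(v,\mathbb Rd')\le LF\gamma(A),$$
a contradiction.

If no $j$ satisfied $|\langle a_j,v\rangle|\ge\mu$, the implication would apply to both $d$ and $-d$ for every $d\neq0$, which is impossible. ∎

### C. Proof of Lemma 3

Write $d=p'-p$ and $\Pi=p+E$. Constants below depend only on $A$ and the bottleneck. For (a), we may assume that $h$ is below a fixed small $h_0$, because an $(A,h)$-quantized feedback is also $(A,h_0h)$-quantized.

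**Part 1: A path that avoids cell corners.** By conditions 3 and 4 of Definition 3, the hyperplanes of $\kappa$ meet $\Pi$ in lines with finitely many fixed directions. Distinct parallel lines are at least $h$ apart. Call the intersection of two non-parallel lines a *vertex*.

Write $d=d_1+d_2$, where $d_1,d_2\in E$ are linearly independent and so close to $d/2$ that both are strictly compatible with $d$. Use the coordinates $(t,t')\mapsto p+td_1+t'd_2$ on $\Pi$. Each square $[(i-2)h,(i+3)h]^2$ contains at most $N_0$ vertices, for a constant $N_0\ge1$.

For $i=0,\dots,\lceil1/h\rceil$, choose $t_i\in[ih,(i+\tfrac12)h]$ that differs by at least $h/(10N_0)$ from both coordinates of every vertex in the $i$-th square. This is possible because the excluded intervals have total length at most $0.4h$. Consider the staircase path through
$$(t_0,t_0),\ (t_1,t_0),\ (t_1,t_1),\ (t_2,t_1),\ (t_2,t_2),\ \dots$$
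Each of its points has one coordinate equal to some $t_i$ and the other in $[(i-1)h,(i+\tfrac32)h]$. Its distance from every vertex is therefore at least a constant times $h$.

The path lies within $O(h)$ of the segment $[p,p']$, and its endpoints are within $O(h)$ of $p$ and $p'$. For small $h_0$, its $h$-neighborhood thus lies in $G$. Also, $s>0$ for all inputs near its start, and $s<0$ for all inputs near its end.

The angles between non-parallel lines are bounded below. Hence there is $c_1>0$ such that, wherever the path meets a line, the open disc in $\Pi$ of radius $c_1h$ about that point lies in $G$ and meets no other line.

**Part 2: Trapping.** Put $S(x)=s(x,\kappa(x))$. If $S$ vanishes at a point of $G$, that point is a constant trajectory and (a) holds. Otherwise, $S$ has constant sign on each connected subset of $G\cap\Pi$ that avoids the lines, since it is continuous off the lines.

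The path crosses the lines finitely often, always in the same sense as $d$. At some crossing $x^*$, the sign of $S$ changes from positive to negative. The line through $x^*$ splits the disc from Part 1 into two open half-discs. Then $S>0$ on the half-disc $D^-$ before the crossing, and $S<0$ on the half-disc $D^+$ after it.

Let $\varphi(\tau)$ be the integral curve of $g$ with $\varphi(0)=x^*$. It stays in the disc for $|\tau|<\tau_0:=c_1h/\sup\|g\|$. By strict compatibility, it lies in $D^-$ for $\tau<0$ and in $D^+$ for $\tau>0$.

Under a constant input, the state moves along $\varphi$ according to $\dot\tau=s(\varphi(\tau),u)$. Solutions of this scalar autonomous equation are monotone. Put $\bar s=\sup|s|$ and suppose that $\delta\bar s\le\tau_0/2$, which is a condition of the form $\delta\le ch$.

During one period, $\tau$ changes by at most $\delta\bar s$. It increases if its sampled value is negative and decreases if that value is positive. By induction, the trajectory from $x^*$ satisfies $|\tau(t)|\le\delta\bar s$ for all $t\ge0$. This proves (a).

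**Part 3: Piecewise smooth functions.** Suppose that an $A$-piecewise smooth $W$ has the strict decay property in (b). All relaxed velocities at $x\in G$ are multiples of $g(x)$. Hence, off the hyperplanes of $W$, the function $S=-\langle\nabla W,g\rangle$ is continuous and nonzero in $G$. It is positive near $p$ and negative near $p'$.

The segment $[p,p']$ meets these hyperplanes in finitely many points. At one of them, $x^*$, the sign of $S$ changes from positive to negative. By strict compatibility, for small $t>0$ the points $x^*\pm tg(x^*)$ lie in the same pieces as $x^*\pm td$, respectively. Continuity of $W$ then gives
$$\mathcal D_{g(x^*)}W(x^*)=-\lim_{t\downarrow0}S(x^*+td)\ge0,\qquad\mathcal D_{-g(x^*)}W(x^*)=\lim_{t\downarrow0}S(x^*-td)\ge0.$$
No multiple of $g(x^*)$ is a strict descent direction, a contradiction. ∎

### D. Proof of Theorem 1

**Part 1: Choice of directions.** Every compatible pair $v,d$ is a limit of strictly compatible pairs. To see this, choose $y$ near $v+d$ such that every $\langle a_j,y\rangle$ is nonzero and has the sign of $\langle a_j,v+d\rangle$ whenever the latter is nonzero. Then $v+ty$ and $d+ty$ are strictly compatible for all $t>0$.

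Thus each $A\in\mathcal A$ has strictly compatible unit vectors $g,d$ with $\sin\angle(g,d)>\sigma_0$. The normalization of $g-\langle g,d\rangle d$ is orthogonal to $d$ and has scalar product $\sin\angle(g,d)$ with $g$. Perturbing it gives a unit vector $\nu$ with
$$\langle\nu,g\rangle>\sigma_0,\qquad\langle\nu,d\rangle<0.$$

Strict compatibility is an open condition on $A$. By compactness, finitely many triples $(g_l,d_l,\nu_l)$ serve all of $\mathcal A$. Fix $\lambda\in(0,\frac14)$ such that
$$\omega:=\min_l\langle\nu_l,g_l\rangle-2\lambda\ge(1+2\lambda)\sigma_0.$$

**Part 2: The CLF.** Assign to each triple $(g,d,\nu)$ a ball $\mathcal B_\rho(z)\subset\Omega$. Take the balls disjoint, with $\rho<r/4$, and so small that $\|x/\|x\|-e_0\|\le\lambda$ on $\mathcal B_\rho(z)$, where $e_0=z/\|z\|$.

For sufficiently small $\rho_0>0$, there are smooth curves $\xi_\pm$ on the unit sphere with
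$$\xi_\pm(t)=\mp\nu\ \ (t\le2\rho_0),\qquad\xi_\pm(t)=e_0\ \ (t\ge\rho/2),\qquad t\|\xi_\pm'(t)\|\le\lambda.$$
They are obtained by traversing great-circle arcs with speed at most $\lambda$ in the variable $\log t$. In the ball, set
$$V_\pm(x)=\|x\|+\big\langle\xi_\pm(\|x-z\|)-e_0,\ x-z\big\rangle.$$
Outside all the balls, set $V_\pm(x)=\|x\|$. Both functions are smooth off the origin. Differentiation gives, in each ball,
$$\|\nabla V_\pm(x)-\xi_\pm(\|x-z\|)\|\le2\lambda.\tag{9}$$

Let $V=\min\{V_+,V_-\}$. It is $(1+2\lambda)$-Lipschitz, and it differs from $\|x\|$ only in the balls, by less than $r/2$. Hence it is proper and positive definite, and (3) holds with $r_*=r/2$ and $R_*=2R$.

**Part 3: The system.** Near each center $z$, let $\psi$ be a Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $\mathcal B_{\rho_0}(z)$ and to $0$ outside $\mathcal B_{2\rho_0}(z)$. Outside the balls, put $\psi=0$. For $x\neq0$, define
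$$F_\pm=\pm\psi g-(1-\psi)\frac{\nabla V_\pm}{\|\nabla V_\pm\|}.$$
Then $\|F_\pm\|\le1$, and (9) gives $\langle\nabla V_\pm,F_\pm\rangle\le-\omega$.

Let $\operatorname{sat}$ denote clipping to $[-1,1]$. Choose $K$ such that $K\rho_0|\langle\nu,d\rangle|\ge2$ for every triple, and put
$$s(x,u)=\operatorname{sat}\big(u+K(V_-(x)-V_+(x))\big),$$
$$f(x,u)=\min\Big\{1,\frac{\|x\|}{r_*}\Big\}\Big(\frac{1+s}2F_++\frac{1-s}2F_-\Big).$$
Near the origin, $f=-x/r_*$. With $f(0,u)=0$, the map $f$ is therefore locally Lipschitz.

Where $V=V_+$, the input $u=1$ gives $s=1$. Where $V=V_-$, the input $u=-1$ gives $s=-1$. Since $V\le V_\pm$, condition (2) holds with $w(x)=\omega\min\{1,\|x\|/r_*\}$. As $\|f\|\le1$, the margin is at least $\omega/(1+2\lambda)\ge\sigma_0$.

**Part 4: The bottleneck.** Given $A\in\mathcal A$, take a triple that serves it, and let $G$ be the interior of its ball $\mathcal B_{\rho_0}(z)$. On $G$,
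$$f(x,u)=\operatorname{sat}\big(u+2K\langle\nu,x-z\rangle\big)\,g.$$
Conditions 1–3 of Definition 3 hold with $p=z-\rho_0d/2$, $p'=z+\rho_0d/2$ and $E=\operatorname{span}\{g,d\}$. They persist under small changes of $d$, with the system unchanged.

For non-parallel $a_i,a_j$, condition 4 fails only if $d$ is orthogonal to the nonzero vector $\langle a_i,g\rangle a_j-\langle a_j,g\rangle a_i$. A small change of $d$ avoids these finitely many hyperplanes. Lemma 3 completes the proof. ∎

### E. Proof of Theorem 2

**Part 1: Parameters.** Since $\gamma(A)<1$, the tuple $A$ spans $\mathbb R^n$. Choose $\Gamma$ with $\|d\|\le\Gamma\max_j|\langle a_j,d\rangle|$ for all $d$.

By (3), there are $\ell_-,\beta>0$ such that, with $\ell_+=\max_{\mathcal B_R}V+\beta$,
$$\max_{\mathcal B_{r_*}}V<\ell_-,\qquad\ell_-+\beta<\min_{\|x\|\ge r}V,\qquad\ell_+<\min_{\|x\|\ge R_*}V.$$
The set $\mathbb K=\{\ell_-\le V\le\ell_+\}$ is a compact subset of $\{r_*<\|x\|<R_*\}$. Choose $\rho_1>0$ such that the closed $\rho_1$-neighborhood of $\{V\le\ell_+\}$ lies in the interior of $\mathcal B_{R_*}$.

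Fix $\lambda\in(0,\beta/4]$ with $\bar w-\lambda>\gamma(A)(L_V+\lambda)\bar f$. Take $\alpha$ from Lemma 1. Take $\mu$ from Lemma 2 with $L=L_V+\lambda$, $F=\bar f$ and $\omega=\bar w-\lambda$. Let $L_\alpha$ be a Lipschitz constant of $V_\alpha$ on $\mathcal B_{R_*}$, and put
$$\rho=\frac{\mu\alpha^2}{2\Gamma},\qquad M=\frac{2L_\alpha+4}\mu.$$
Choose $\chi>0$ so small that $\Delta=(M+2)\chi$ satisfies
$$\Delta\le\min\{\rho,\rho_1\},\qquad L_f\Delta\le\frac\mu4,\qquad L_V\Delta+(L_\alpha+1)\chi\le\frac\beta4.\tag{10}$$
The tolerances are
$$\tilde e=\chi,\quad\tilde q=\frac\mu4,\quad\tilde\varepsilon=\min\{\alpha^4,\chi\},\quad\tilde\eta=\alpha,\quad\tilde\delta=\frac\chi{\bar f+\mu}.$$
If $V(x_k)\le\ell_+$, the trajectory exists throughout the next period and stays within $\chi$ of $x_k$.

**Part 2: The selected node is close.** Let $x_k\in\mathbb K$. A node within $\chi$ of $x_k$ is eligible, because all differences in (7) are then at most $2\chi\le\rho$ in absolute value. By (4) and the ordering of the nodes, the selected index $i$ satisfies
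$$\Phi_i\le V_\alpha(x_k)+(L_\alpha+1)\chi.\tag{11}$$

Put $d=x_k-z_i$. From (7),
$$\|d\|\le\Gamma(\rho+\chi)\le\mu\alpha^2,\qquad\tau_{ij}\langle a_j,d\rangle\ge-3\chi\quad(j\in J_i).$$
Suppose that $\|d\|>M\chi$. Then $3\chi\le\mu\|d\|$, so Lemmas 1 and 2 give $\langle\zeta_i,d\rangle\le-\mu\|d\|$. By (6),
$$V_\alpha(x_k)\le\Phi_i-\tfrac\mu2\|d\|<\Phi_i-(L_\alpha+2)\chi,$$
which contradicts (11). Hence
$$\|x(t)-z_i\|\le(M+1)\chi,\qquad t\in[k\delta,(k+1)\delta].\tag{12}$$

**Part 3: The selected node stays eligible.** By (10) and (12), $\|\dot x-v_i\|\le\mu/2$ almost everywhere in this period. Thus
$$\tau_{ij}\frac{\mathrm d}{\mathrm dt}\langle a_j,x(t)\rangle\ge\frac\mu2\qquad(j\in J_i).\tag{13}$$
Each $Q_j$ is non-decreasing, so the second test in (7) still holds at sample $k+1$. The first test holds too, because its left side is at most $(M+2)\chi\le\rho$. The index selected at sample $k+1$ is therefore at most $i$.

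**Part 4: Reaching and staying.** Call a maximal block of consecutive periods whose initial samples lie in $\mathbb K$ a *run*. By Part 3, the selected index does not increase during a run, so each index is used on a single time interval. The set $J_i$ is nonempty by Lemma 2. Hence (12) and (13) bound the length of that interval by $4\Delta/\mu$. Every run lasts at most
$$T:=4N\Delta/\mu.$$

Suppose a run starts at sample $k_0$ with index $i_0$. At any time in the run, with current index $i$, (12) and Lemma 1 give
$$V(x(t))\le V(z_i)+L_V\Delta\le\Phi_i+\lambda+L_V\Delta.$$
Since $\Phi_i\le\Phi_{i_0}$ and $V_\alpha\le V$, (10) and (11) imply
$$V(x(t))\le V(x_{k_0})+\beta/2.\tag{14}$$

If $x_0\in\mathcal B_R$, then $V(x_0)\le\ell_+-\beta$. By (14), a run starting at time zero stays below $\ell_+$, so it must end below $\ell_-$. Hence some sample at a time at most $T$ has $V<\ell_-$.

During the period after any such sample, $V\le\ell_-+L_V\chi\le\ell_-+\beta/2$. If a new run starts at the next sample, (14) keeps $V\le\ell_-+\beta<\ell_+$, and this run also ends below $\ell_-$.

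By induction, $V(x(t))\le\ell_+$ for all $t\ge0$, and $V(x(t))\le\ell_-+\beta$ for all $t\ge T$. These bounds give $x(t)\in\mathcal B_{R_*}$ and $x(t)\in\mathcal B_r$, respectively. ∎

### F. Proof of Theorem 3

Call the components of $\mathbb R^n\setminus\bigcup_ja_j^\perp$ *chambers*. By Part 1 of Appendix D, $\gamma(A)$ is the supremum of $\sin\angle(v,d)$ over pairs in a common chamber.

**Part 1: The plane.** Among the sectors cut out by $m\ge2$ lines through the origin, one has angle at least $\pi/m$. For equally spaced lines, all sectors have exactly this angle. This proves item 3.

**Part 2: Lower bound.** First let $m\le n$. If $A$ does not span $\mathbb R^n$, then $\gamma(A)=1$. Otherwise, $A$ is a basis. Take two vectors $y_1,y_2$ of its dual basis, and change the sign of $y_2$ if necessary so that $\langle y_1,y_2\rangle\le0$. Every point of the segment $[y_1,y_2]$ is nonzero and compatible with $y_1$, and one of them is orthogonal to $y_1$. Again, $\gamma(A)=1$.

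Now let $m>n$ and suppose that $\gamma=\gamma(A)<1$. Chambers are convex and contain no orthogonal pair. Each therefore lies in a circular cone of half-angle $\arcsin\gamma$. The substitution $\sin\phi=\gamma t$ gives
$$\int_0^{\arcsin\gamma}\sin^{n-2}\phi\,\mathrm d\phi=\gamma^{n-1}\int_0^1\frac{t^{n-2}\,\mathrm dt}{\sqrt{1-\gamma^2t^2}}\le\gamma^{n-1}\int_0^{\pi/2}\sin^{n-2}\phi\,\mathrm d\phi.$$
Thus a chamber occupies at most the fraction $\gamma^{n-1}/2$ of the unit sphere. By Schläfli's bound [20], the number of chambers is at most
$$2\sum_{i=0}^{n-1}\binom{m-1}i\le2\Big(\frac{\mathrm em}{n-1}\Big)^{n-1}.$$
It follows that $\gamma\ge(n-1)/(\mathrm em)$.

Every tuple in item 1 therefore has width greater than $\sigma_0$. Apply Theorem 1 to the compact set of all tuples of the largest length allowed in item 1. Shorter tuples are included by repeating entries.

**Part 3: Upper bound.** We first find $N=C_0n$ matrices $G_l\in\mathbb R^{2\times n}$ of rank two, with $C_0$ an absolute constant, such that
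$$\text{for every }X\in\mathbb R^{n\times2}\text{ with }X^\top X=I,\text{ some }l\text{ satisfies }\|G_lX-I\|\le\tfrac12.\tag{15}$$

Take independent standard Gaussian matrices $G_l$. Let $P>0$ be the probability that a standard Gaussian $2\times2$ matrix is within $1/4$ of $I$, and put $\varrho=\sqrt P/40$. We use three standard estimates [21].

- The matrices $X$ in (15) have a $\varrho$-net in the Frobenius norm with at most $(1+3/\varrho)^{2n}$ elements.
- For a fixed $X$, the products $G_lX$ are independent standard Gaussian matrices. By Chernoff's bound, at least $PN/2$ of them are within $1/4$ of $I$, except with probability at most $\mathrm e^{-PN/8}$.
- The stacked $2N\times n$ matrix has expected norm at most $\sqrt{2N}+\sqrt n$. For $N\ge n$, its norm is therefore at most $5\sqrt N$ with probability at least $1/2$.

For a large integer $C_0$, a union bound gives a realization that has the second property at all net points and also has the third. For an arbitrary $X$ and a nearest net point $X'$,
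$$\sum_l\|G_l(X-X')\|^2\le25N\varrho^2=PN/64.$$
Hence at most $PN/4$ indices have $\|G_l(X-X')\|>1/4$. At least $PN/2$ indices have $\|G_lX'-I\|\le1/4$, and (15) follows.

Put $k=\lceil10/\sigma_0\rceil$. Let $A$ consist of the normalizations of the vectors
$$G_l^\top\big(\cos(\pi i/k),\sin(\pi i/k)\big)^\top,\qquad 1\le l\le N,\quad 1\le i\le k.$$
Let $v,d$ be compatible and linearly independent. Apply (15) to an orthonormal basis of their plane. On that plane, $G_l$ has singular values $\frac32\ge s_1\ge s_2\ge\frac12$. It multiplies areas by $s_1s_2$ and lengths by at most $s_1$, so
$$\sin\angle(G_lv,G_ld)\ge\frac{s_2}{s_1}\sin\angle(v,d)\ge\tfrac13\sin\angle(v,d).$$
The vectors $G_lv$ and $G_ld$ are compatible for $k$ equally spaced planar directions. By Part 1, the left side is at most $\pi/k$. Therefore $\gamma(A)\le3\pi/k<\sigma_0$, while $m=Nk\le11C_0n/\sigma_0$. This proves item 2. ∎
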